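# Jamming and Creep in C2TE: A Sharp $N^{8/3}$ Law for Ordering-Flexible Platoon Merging with Nearest-Neighbor Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how long a large platoon takes to settle around its virtual target under the coordinated constrained task execution (C2TE) algorithm of Hu, Zhou, Wei, Cheng and Lv. We study the longitudinal closed loop of the merging stage, with single-integrator vehicles, the identity as class $\mathcal K$ function, nearest-neighbor sensing, and initial spacings of at least the switching threshold $\rho$. Although every vehicle measures its own distance to the target, the platoon jams. First, for any number $N$ of vehicles, a vehicle that starts behind the target is at most $2\sqrt\rho\,t^{3/8}$ ahead of it at time $t$. Then, for vehicles starting within $O(N)$ of the target, we prove that the fraction ahead of the target obeys a scalar differential equation on the time scale $N^{8/3}$ as $N\to\infty$. If the initial fraction tends to a limit other than $1/2$, the time to reach accuracy $\varepsilon=o(N)$ is
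$$(1+o(1))\,\kappa^{-1}r^{4/3}N^{8/3}\ln(N/\varepsilon),$$
where $r$ is the safe distance and $\kappa=2^{1/3}\Gamma(14/3)/\Gamma(7/3)^2\approx13.07$. Finally, we locate the cause. Writing the collision constraints with relative velocities, which couples the vehicles' programs, keeps the equilibrium and reduces this time to $O(\ln N)$ for fixed $\varepsilon$.

## 1. Introduction

Quadratic programs with control barrier function (CBF) constraints [2] have become a common way to coordinate vehicles. In the C2TE algorithm of Hu et al. [1], they produce an *ordering-flexible platoon*. No vehicle is assigned a slot. All are attracted to one virtual target, and relaxed collision constraints keep them apart. The analysis in [1] is asymptotic in time, and scalability is illustrated with fifty vehicles. Since roughly half of the vehicles must end up on each side of the target, one may ask how fast vehicles can get past it. Earlier work bearing on this question falls into two categories, namely, scaling laws for linear platoons and convergence results for constraint-based controllers.

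For linear platoons with prescribed spacings, symmetric nearest-neighbor control has a stability margin of order $N^{-2}$ [3], [4]. Later, asymmetric gains were shown to give a margin independent of $N$ [5], and limits on coherence were derived in [6]. However, the degradation in [3], [4], [6] comes from a lack of absolute measurements. In C2TE every vehicle knows its position relative to the target, so these results give no reason to expect a slowdown.

For constraint-based controllers, Notomista and Egerstedt [7] showed that a relaxed CBF program produces a rescaled gradient flow. This approach was applied to ordering-flexible convoying in [8] and to merging in [1]. Deadlock under hard CBF constraints was analyzed in [9]. None of these works determines the growth of the settling time with $N$. A large-$N$ limit is known for hard particles on a line [10], but contact forces there are equal and opposite, so a packed cluster moves with the mean desired velocity of its members. A C2TE platoon behaves differently, because it resists translation more strongly the more it is compressed.

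To capture this effect, we compare the platoon with slowly translating profiles whose gaps solve a boundary value problem. This idea comes from the perturbed test function method of Evans [11], which was used for particle chains in [12]. Here the vector field is singular and discontinuous, and it is not cooperative, so the comparison principle itself has to be established. For the model of Section 2 with nearest-neighbor sensing, the contribution is threefold.

1. We bound the progress of any vehicle past the target by $2\sqrt\rho\,t^{3/8}$, for every $N$, every slack weight, and every initial state with spacings at least $\rho$ (Theorem 5.1).
2. For such initial states within $O(N)$ of the target, we derive the nonlinear large-$N$ dynamics (Theorem 5.2). When the limiting initial split is uneven, we obtain the settling time with its exact constant (Theorem 5.3).
3. We show that other barrier functions and gains, with linear attraction and bounded commanded retreat speeds, leave a margin $O(N^{-2})$ at smooth equilibria (Proposition 5.1). Relative velocities instead give a global rate independent of $N$ (Proposition 5.2).

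Section 2 recalls the controller and Section 3 states the problems. Section 4 constructs the limit equation, Section 5 contains the analysis, Section 6 evaluates the bounds, and Section 7 concludes. Longer proofs are in the Appendix.

We write $a_+=\max\{a,0\}$ and $a_-=\max\{-a,0\}$. Inequalities between vectors are componentwise. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with all other parameters fixed, and are uniform in the vehicle index and in time.

## 2. Preliminaries

### 2.1 Multi-Vehicle Systems

As in [1], the longitudinal motion of $N\ge2$ vehicles is $\dot x_i=u_i$, and the virtual target satisfies $\dot x_d=v_d$. The lateral motion is decoupled and plays no role here. The safe distance $r$, the threshold $\rho$ and the sensing radius $R$ satisfy $0<r<\rho<R$. Label the vehicles from tail to head, and set
$$z_i=x_i-x_d,\qquad w_i=u_i-v_d,\qquad s_k=z_{k+1}-z_k-r,\qquad b=\rho-r .$$
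We call $s_1,\dots,s_{N-1}$ the gaps. The safe set is $\Omega=\{z: s_k>0\text{ for all }k\}$. Any term containing $s_0$ or $s_N$ is understood to be zero.

### 2.2 C2TE Optimization in Stage 2

Let $\phi(s)=1/s-1/b$, $\phi_{ij}=\phi(|z_i-z_j|-r)$ and $\mathcal N_i=\{j\ne i:|z_i-z_j|\le R\}$. With a weight $c>0$, vehicle $i$ solves the longitudinal program of [1],
$$
\begin{aligned}
\min\ \ & w_i^2+c\Big(\delta_i^2+\sum_{j\in\mathcal N_i}\delta_{ij}^2\Big)\\
\text{s.t. }\ &\mathbf{C4}:\ \operatorname{sgn}(z_i)\,w_i+\gamma(|z_i|)\le\delta_i,\\
&\mathbf{C5}:\ \frac{\partial\phi_{ij}}{\partial z_i}\,w_i+\gamma(\phi_{ij})\le\delta_{ij},\quad j\in\mathcal N_i .
\end{aligned}\tag{1}
$$
We take $\gamma(x)=x$, as does the convergence analysis of [1], and $\operatorname{sgn}0=0$. Denote the optimal $w_i$ by $W_i(z)$. The map $W$ may jump when a vehicle crosses the target or enters sensing range. We therefore understand $\dot z=W(z)$ in the sense of Filippov [13], and all statements apply to every solution.

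### 2.3 Equilibrium Platoon

Define the energy and the pressure by
$$E(z)=\frac12\sum_i z_i^2+\frac12\sum_k\phi(s_k)_+^2,\qquad p(s)=s^{-3}(1-s/b)_+ .$$
Then
$$f_i(z):=-\partial E/\partial z_i=-z_i+p(s_{i-1})-p(s_i).\tag{2}$$
The function $E$ is $1$-strongly convex on the convex set $\Omega$ and tends to infinity at $\partial\Omega$. It thus has a unique critical point $z^*$, and
$$\|z-z^*\|_2\le\|f(z)\|_2,\qquad \tfrac12\|z-z^*\|_2^2\le E(z)-E(z^*).\tag{3}$$
The *reflection* $z_i\mapsto-z_{N+1-i}$ fixes $z^*$ and maps solutions to solutions.

## 3. Problem Formulation

**Definition 3.1** (Crossing count and settling time). Let $n(t)=\#\{i:z_i(t)>0\}$ and
$$T_N(\varepsilon)=\inf\{t\ge0:\ \|z(t')-z^*\|_\infty\le\varepsilon\text{ for all }t'\ge t\}.$$

**Problem 1** (Target crossing). Bound the change of $n(t)$ uniformly in $N$.

**Problem 2** (Large-platoon settling). Find the limiting motion and the asymptotics of $T_N(\varepsilon)$ as $N\to\infty$.

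**Assumption 1.** $R\le2r$.

In $\Omega$, only adjacent vehicles then sense each other. Both parameter sets of [1], $(r,R)=(1,1.1)$ and $(3,5)$, satisfy this.

**Assumption 2.** $z_{k+1}(0)-z_k(0)\ge\rho$ for all $k$.

This is the condition under which Stage 2 is analyzed in [1, Assumption 5].

**Assumption 3.** The initial states, one for each $N$, satisfy $\|z(0)\|_\infty\le LN$ for a constant $L$, and $n(0)/N\to\nu_0\in[0,1]$.

Assumption 3 is needed only for Problem 2.

## 4. Creep Law Construction

### 4.1 Force Balance

Let $\chi(s)=1$ if $s\le R-r$ and $\chi(s)=0$ otherwise. Put $C_0=1+1/c$ and
$$h(s,w)=s^{-2}\big(\phi(s)+ws^{-2}\big)_+ .$$
Each optimal slack in (1) is the positive part of the left side of its constraint. Eliminating the slacks and differentiating, we find under Assumption 1 that $W_i(z)$ is the root of
$$D_i(z,w):=\frac wc+\operatorname{sgn}(z_i)\big(\operatorname{sgn}(z_i)w+|z_i|\big)_++\chi(s_i)h(s_i,w)-\chi(s_{i-1})h(s_{i-1},-w).\tag{4}$$
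This function is continuous and piecewise linear in $w$, with
$$D_i(z,0)=-f_i(z),\qquad 1/c\le\partial_wD_i\le C_0+s_i^{-4}+s_{i-1}^{-4}.\tag{5}$$

We will also use the following monotonicity:
$$h(\cdot,w)\text{ is nonincreasing on }(0,\infty)\text{ if }w\ge0,\text{ and on }[4|w|,\infty)\text{ if }w<0.\tag{6}$$
For $w\ge0$, it is a product of nonnegative nonincreasing functions. For $w<0$, it vanishes on $s\ge b$. On $4|w|\le s\le b$, it is the positive part of a function with derivative $s^{-4}(-3+2s/b+4|w|/s)\le0$.

### 4.2 Limit Equation

This paragraph only motivates the definition that follows. At small speeds, (4) is approximately
$$z_i+p(s_i)-p(s_{i-1})+(s_i^{-4}+s_{i-1}^{-4})\,w=0 .$$
The two pressures have opposite signs, but the two terms proportional to $w$ add up and act as friction. Attraction to a common point builds pressures of order $N^2$, hence gaps of order $N^{-2/3}$ and friction of order $N^{8/3}$. Suppose that a fraction $\nu$ of a packed platoon is ahead of the target. Write the pressure $\xi N$ vehicles behind the head as $rN^2q(\xi)$, and the common speed as $g\,rN/S_N$, where
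$$S_N=r^{4/3}N^{8/3}.$$
The balance then becomes
$$q'=\nu-\xi+2g\,q^{4/3},\qquad q\ge0\text{ on }[0,1],\qquad q(0)=q(1)=0.\tag{7}$$

**Lemma 4.1.** *For each $\nu\in(0,1)$, exactly one value $g=G(\nu)$ makes (7) solvable in $C^1[0,1]$. The function $G$ is continuous and strictly decreasing, and $G(1-\nu)=-G(\nu)$. Moreover, $\nu^{5/3}G(\nu)\to\beta_0\in(0,2]$ as $\nu\downarrow0$.*

*Proof.* See Appendix A. ∎

**Definition 4.1** (Creep law). For $\nu_0\in[0,1]$, let $\nu(\cdot)$ be the continuous function on $[0,\infty)$ with
$$\frac{d\nu}{d\tau}=G(\nu)\quad(\tau>0),\qquad\nu(0)=\nu_0 .\tag{8}$$

Separation of variables gives a solution, also for $\nu_0\in\{0,1\}$. It is monotone and tends to $1/2$. Since $G$ decreases, the distance between two solutions never increases. In particular, the solution is unique.

## 5. Feasibility and Convergence Analysis

### 5.1 Global Existence and Gap Bound

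**Lemma 5.1.** *Under Assumptions 1–2, let $A=\|z(0)\|_1$ and $\underline s=\min\{b/2,(2A)^{-1/3}\}$. Every solution extends to all $t\ge0$ and satisfies*
$$s_k(t)\ge\underline s,\qquad\|z(t)-z^*\|_2\le A\exp\big(-t/(C_0+2\underline s^{-4})\big).$$

*Proof.* See Appendix B. ∎

Under Assumption 3, $A\le LN^2$, so all gaps stay above a constant multiple of $N^{-2/3}$.

### 5.2 Comparison and Target Crossing

For $v\in\mathbb R$, define
$$B_i(z,v)=z_i-C_0v_-+\mathbf 1_{\{s_i\le b\}}h(s_i,v)-h(s_{i-1},-v).$$

**Lemma 5.2.** *Under Assumption 1, let $\mathcal I$ be a set of indices, and let $\zeta_i$, $i\in\mathcal I$, be $C^1$ functions with $z_i(t_0)<\zeta_i(t_0)$. If $t_*>t_0$ is the first time at which $z_i=\zeta_i$ for some $i\in\mathcal I$, then $B_i(z(t_*),\dot\zeta_i(t_*))\le0$ for that $i$.*

*Proof.* Put $v=\dot\zeta_i(t_*)$. The first two terms of (4) at $w=v$ sum to at least $z_i-C_0v_-$. Also, $h$ is continuous and nonnegative, and $\chi=1$ on a neighborhood of $(0,b]$. Hence
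$$\liminf_{z'\to z(t_*)}D_i(z',v)\ge B_i(z(t_*),v).$$
If the right side were positive, (5) would give $W_i\le v-\eta$ near $z(t_*)$ for some $\eta>0$. Filippov velocities obey the same bound. Then $z_i-\zeta_i$ would be negative and decreasing just before $t_*$, and could not vanish at $t_*$. ∎

**Lemma 5.3.** *Under Assumption 1, let $\zeta(t)\in\Omega$ be $C^1$ on an interval starting at $t_0$, with gaps $\sigma_k\le b/2$. Put $P_k=p(\sigma_k)$ and $\Theta_k=\sigma_k^{-4}$, both zero for $k=0,N$. Suppose that, throughout the interval, $4\|\dot\zeta\|_\infty\le\min_k\min\{s_k,\sigma_k\}$ and*
$$\mathcal R_i:=\zeta_i+P_i-P_{i-1}+(\Theta_i+\Theta_{i-1})\dot\zeta_i-C_0|\dot\zeta_i|>0\quad\text{for all }i.\tag{9}$$
*If $z(t_0)<\zeta(t_0)$, then $z<\zeta$ on the whole interval.*

*Proof.* At a first contact, at index $i$, we have $s_i\le\sigma_i$ and $s_{i-1}\ge\sigma_{i-1}$. With $v=\dot\zeta_i$, (6) gives
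$$h(s_i,v)\ge h(\sigma_i,v)=P_i+v\Theta_i,\qquad h(s_{i-1},-v)\le h(\sigma_{i-1},-v)=P_{i-1}-v\Theta_{i-1}.$$
The equalities hold because $P_k/\Theta_k=\sigma_k(1-\sigma_k/b)\ge|v|$. Thus $B_i\ge\mathcal R_i>0$, contrary to Lemma 5.2. ∎

**Theorem 5.1.** *Under Assumptions 1–2, for every $N$ and $c$, each vehicle with $z_k(0)\le0$ satisfies*
$$z_k(t)\le2\sqrt\rho\;t^{3/8}\qquad\text{for all }t\ge0 .$$
*Consequently, $|n(t)-n(0)|\le1+2\sqrt\rho\,t^{3/8}/r$.*

*Proof.* Fix $a,v>0$ and
$$Y>a+\max_{x\ge0}\big(\rho x-v(ax)^{4/3}\big)=a+\frac{27\rho^4}{256\,v^3a^4}.$$
For $l\ge1$, define $\sigma^{(l)}\in(0,b)$ by $p(\sigma^{(l)})=al$, and set
$$\zeta_{k-j}(t)=Y+vt-\sum_{l=1}^j\big(r+\sigma^{(l)}\big),\qquad 0\le j<k .$$
Then $\zeta_{k-j}(t)\ge Y-j\rho>z_{k-j}(0)$.

Consider a first contact, at $i=k-j$. If $j\ge1$, then $s_i\le\sigma^{(j)}$. Since $p(s)\le s^{-3}$, the front term of $B_i$ is at least $aj+v(aj)^{4/3}$. This bound is trivially true for $j=0$ as well. If there is a rear neighbor, then $s_{i-1}\ge\sigma^{(j+1)}$, so
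$$h(s_{i-1},-v)\le p(s_{i-1})\le a(j+1).$$
Hence $B_i\ge Y-j\rho-a+v(aj)^{4/3}>0$, which Lemma 5.2 excludes. Letting $Y$ decrease to its lower bound gives
$$z_k(t)\le a+vt+\frac{27\rho^4}{256\,v^3a^4}\qquad\text{for all }a,v>0 .$$
Given $t>0$, put $U=\sqrt\rho\,t^{3/8}$ and choose $a=U$, $v=3U/(4t)$. The three terms are $U$, $3U/4$ and $U/4$, which sum to $2U$. The bound on $n(t)$ follows from this estimate and its reflection, because vehicles are more than $r$ apart. ∎

### 5.3 Creep Law Convergence

**Lemma 5.4.** *Under Assumptions 1–3, $z_N(N^2)\le r\,n(0)+O(N^{3/4})$.*

*Proof.* See Appendix C. ∎

**Lemma 5.5.** *Under Assumptions 1–3, fix $\mu\in(0,1)$ and $\theta>0$. The following holds for all large $N$. Let $\ell$ be any affine function of slope $G(\mu)$ with $\ell\ge\mu+\theta$ on an interval $I$ starting at $\tau_0\ge0$. If $z_N(\tau_0S_N)\le rN\ell(\tau_0)$, then*
$$z_N(\tau S_N)\le rN\ell(\tau)+N^{3/4}\qquad\text{for all }\tau\in I .$$

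*Proof.* See Appendix C. ∎

**Theorem 5.2.** *Under Assumptions 1–3, with $\nu$ given by (8),*
$$\sup_{t\ge0}\Big|\frac{n(t)}N-\nu\Big(\frac t{S_N}\Big)\Big|\to0 .$$
*Moreover, uniformly in $i$ and in $t\ge N^2$,*
$$z_i(t)=rN\,\nu(t/S_N)-r(N-i)+o(N).\tag{10}$$

*Proof.* Fix $\theta\in(0,1/4)$. Let $\tilde\nu$ solve (8) from the point of $[\theta,1-\theta]$ nearest to $\nu_0$, so that $|\tilde\nu-\nu|\le\theta$. Split $[0,\infty)$ into finitely many intervals, say $J$, on each of which $\tilde\nu$ varies by at most $\theta$. Let $\tilde\ell$ interpolate $\tilde\nu$ linearly between the endpoints and be constant on the last interval.

On each interval, the slope of $\tilde\ell$ is $G(\mu)$ for some $\mu\in(0,1)$ with $|\tilde\ell-\mu|\le\theta$ there. This follows from the mean value theorem on the bounded intervals, and by taking $\mu=1/2$ on the last. Thus $\ell=\tilde\ell+2\theta$ satisfies $\ell\ge\mu+\theta$ on each interval. Also, $\ell(0)\ge\nu_0+\theta$ and $\ell\le\nu+4\theta$.

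Since $N^2/S_N\to0$, Lemma 5.4 gives $z_N(N^2)\le rN\ell(N^2/S_N)$ for large $N$. Apply Lemma 5.5 on the $J$ intervals in turn, raising $\ell$ by $N^{-1/4}/r$ after each. This yields
$$z_N(t)\le rN\big(\nu(t/S_N)+4\theta\big)+JN^{3/4},\qquad t\ge N^2 .$$
As $\theta$ is arbitrary, $z_N\le rN\nu+o(N)$. Reflection replaces $\nu$ by $1-\nu$, so $z_1\ge-rN(1-\nu)+o(N)$. Now (10) follows from
$$z_1+r(i-1)\le z_i\le z_N-r(N-i).$$
The claim about $n(t)$ follows from (10) for $t\ge N^2$. For $t\le N^2$, it follows from Theorem 5.1 and the continuity of $\nu$ at $0$. ∎

**Remark 5.1.** The limit does not depend on $c$, $\rho$ or $R$, and it depends on the initial state only through $\nu_0$. If all vehicles start behind the target, then at $t=\tau S_N$ with $\tau>0$,
$$\frac{z_N(t)}{\sqrt r\,t^{3/8}}\to\frac{\nu(\tau)}{\tau^{3/8}}\qquad(N\to\infty).$$
By Lemma 4.1, the right side tends to $(8\beta_0/3)^{3/8}>0$ as $\tau\downarrow0$. Hence the exponent $3/8$ in Theorem 5.1 cannot be lowered in a bound that is uniform in $N$.

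### 5.4 Sharp Settling Time

Let
$$\kappa=\Big(2\int_0^1\big(\xi(1-\xi)/2\big)^{4/3}d\xi\Big)^{-1}=\frac{2^{1/3}\,\Gamma(14/3)}{\Gamma(7/3)^2}\approx13.07 .$$

**Lemma 5.6.** *Under Assumptions 1–3, there are rates $\lambda_N=(\kappa+o(1))/S_N$ with the following property. Fix $\theta\in(0,1/2)$ and then a sufficiently small $\delta>0$. For all large $N$ and all $t\ge t_1\ge0$:*

*(i) if $\max_i(z_i(t_1)-z_i^*)\le\delta N/2$, then $\max_i(z_i(t)-z_i^*)\le2\delta N e^{-(1-\theta)\lambda_N(t-t_1)}$;*

*(ii) if $\max_i(z_i(t_1)-z_i^*)\le-2\delta N$, then $\max_i(z_i(t)-z_i^*)\le-\frac12\delta N e^{-(1+\theta)\lambda_N(t-t_1)}$.*

*Proof.* See Appendix D. ∎

**Theorem 5.3.** *Under Assumptions 1–3, let $\varepsilon_N>0$ satisfy $\varepsilon_N=o(N)$. If $\nu_0\ne1/2$, then*
$$T_N(\varepsilon_N)=(1+o(1))\,\frac{r^{4/3}N^{8/3}}{\kappa}\,\ln\frac N{\varepsilon_N}.$$
*If $\nu_0=1/2$, the right side is an upper bound.*

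*Proof.* Fix $\theta$ and $\delta$ as in Lemma 5.6. Since $z_i^*=r(i-N/2)+o(N)$ by (12) in Appendix D, (10) gives
$$z_i(t)-z_i^*=rN\big(\nu(t/S_N)-1/2\big)+o(N),\qquad t\ge N^2 .$$
Choose $\tau_1>0$ with $r|\nu(\tau_1)-1/2|<\delta/2$. Part (i) and its reflection, applied at $t_1=\tau_1S_N$, give
$$T_N(\varepsilon_N)\le\tau_1S_N+\frac{\ln(2\delta N/\varepsilon_N)}{(1-\theta)\lambda_N}.$$
For the lower bound, we may assume $\nu_0<1/2$ by reflection. Choose instead $\tau_1>0$ and $\delta$ so small that $r(1/2-\nu(\tau_1))>2\delta$. Part (ii) gives
$$T_N(\varepsilon_N)\ge\frac{\ln\big(\delta N/(2\varepsilon_N)\big)}{(1+\theta)\lambda_N}.$$
Since $\ln(N/\varepsilon_N)\to\infty$ and $\theta$ is arbitrary, the theorem follows. ∎

**Remark 5.2.** These results are consistent with the asymptotic objectives of [1]. By (10), the platoon already has length $rN+o(N)$ at time $N^2$. What converges slowly is its position relative to the target, so a short simulation can show a well-formed platoon that is still far from equilibrium.

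### 5.5 Retuning and Relative Velocities

We first ask whether other design functions help. In C5, allow any $C^2$ function $\phi$ with $\phi'<0$ and any $C^1$ extended class $\mathcal K$ function $\gamma$. In C4, replace $\gamma(|z_i|)$ by $a|z_i|$ with any gain $a>0$. With zero slack, C5 commands a vehicle to retreat from its neighbor at the speed $\gamma(\phi(s))/|\phi'(s)|$.

**Proposition 5.1.** *Under Assumption 1, let $\bar z\in\Omega$ be an equilibrium of this design with all $\bar z_i\ne0$ and all gaps $\bar s_k<R-r$. Let $\bar u=\max_k\gamma(\phi(\bar s_k))/|\phi'(\bar s_k)|$. For any $a$ and $c$, the Jacobian at $\bar z$ has a real eigenvalue of at least*
$$-\frac{6\bar u}{r(N^2-1)}.$$

*Proof.* Put $p_k=\gamma(\phi(s_k))_+|\phi'(s_k)|$. At $\bar z$, the equilibrium equations are $a\bar z_i+p_i-p_{i-1}=0$. Hence $\sum_i\bar z_i=0$ and
$$p_k=-a\sum_{i\le k}\bar z_i=\frac aN\sum_{i\le k<j}(\bar z_j-\bar z_i)\ge\frac{ar\,k(N-k)}2 .\tag{11}$$
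All constraints are therefore active near $\bar z$, where
$$W_i=-\frac{az_i+p_i-p_{i-1}}{M_i},\qquad M_i=C_0+\phi'(s_i)^2+\phi'(s_{i-1})^2 .$$
The Jacobian is $-M^{-1}H$, with $M=\operatorname{diag}(M_i)$, $H$ symmetric and $H\mathbf 1=a\mathbf 1$. By the Rayleigh quotient at $\mathbf 1$, the smallest eigenvalue of $M^{-1}H$ is at most $aN/\sum_iM_i$. Finally, $\phi'(\bar s_k)^2\ge p_k/\bar u$, so (11) gives $\sum_iM_i\ge arN(N^2-1)/(6\bar u)$. ∎

The friction arises because C5 treats each neighbor as if it moved at the speed $v_d$. Return to the original $\phi$ and $\gamma$, but replace $w_i$ in C5 by the relative velocity $w_i-w_j$, as in centralized barrier certificates [14]. A vector $w$ solves all $N$ programs simultaneously exactly when it minimizes the strictly convex $C^1$ function
$$\Psi_z(w)=\frac{\|w\|_2^2}{2c}+\frac12\sum_i\big(\operatorname{sgn}(z_i)w_i+|z_i|\big)_+^2+\frac12\sum_k\chi(s_k)\big(\phi(s_k)+\phi'(s_k)(w_{k+1}-w_k)\big)_+^2 .$$
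This is a regularized Gauss–Newton step for $E$. The next proof adapts the usual model-comparison argument for such steps, cf. [15].

**Proposition 5.2.** *Under Assumptions 1–2, every solution of $\dot z=\arg\min\Psi_z$ stays in $\Omega$ and satisfies*
$$\|z(t)-z^*\|_2^2\le\|z(0)\|_2^2\,e^{-t/C_0}.$$
*If $\|z(0)\|_\infty\le LN$, its settling time is therefore at most $C_0\big(\ln(L^2N^3/\varepsilon^2)\big)_+$.*

*Proof.* We have $\Psi_z(0)=E(z)$ and $\nabla\Psi_z(0)=\nabla E(z)$. Since $\phi$ is convex, every $z'\in\Omega$ satisfies
$$\Psi_z(z'-z)\le E(z')+\|z'-z\|_2^2/(2c).$$
Let $w$ be the minimizer, $d=z^*-z$ and $\theta=1/C_0$. Convexity of $\Psi_z$ and strong convexity of $E$ give
$$\nabla E\cdot w\le\Psi_z(\theta d)-\Psi_z(0)\le-\theta\big(E(z)-E(z^*)\big)-\frac\theta2\Big(1-\theta-\frac\theta c\Big)\|d\|_2^2 .$$
The last term is zero. The inequality passes to Filippov velocities because $E$ is $C^1$. Thus $E-E(z^*)$ decays at rate $\theta$, which also keeps $z$ in a compact subset of $\Omega$. We conclude from (3) and $E(z(0))=\|z(0)\|_2^2/2$. ∎

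**Remark 5.3.** The programs are now coupled and must be solved jointly, which requires communication along the platoon. Proposition 5.2 does not account for the time this takes.

## 6. Numerical Illustration

We evaluate the non-asymptotic bounds with the simulation parameters of [1], namely $r=3$ m, $\rho<R=5$ m and $c=100$. No simulation is involved. Suppose that all vehicles start behind the target with spacings at least $\rho$, and take $\varepsilon=3$ m. Since $z_N^*>r(N-1)/2$, Theorem 5.1 gives, for $N\ge3$,
$$T_N(3)\ge\Big(\frac{3(N-1)/2-3}{2\sqrt5}\Big)^{8/3}.$$
This exceeds 25 minutes for $N=50$ and 19 hours for $N=200$. With relative velocities, fifty vehicles that start within 500 m of the target settle in less than 15 s by Proposition 5.2. Neither model includes speed limits.

## 7. Conclusion

We have shown that, with nearest-neighbor sensing, the virtual target of C2TE is a bottleneck which only $O(1+t^{3/8})$ vehicles can cross by time $t$. Under Assumptions 1–3, a large platoon follows the scalar creep law (8). When its initial split is uneven, it reaches a fixed accuracy in time asymptotic to $\kappa^{-1}r^{4/3}N^{8/3}\ln N$. Relative velocities in the collision constraints remove the effect. Larger sensing radii, input bounds and the planar convoying problem of [8] remain to be studied.

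## 8. Appendix

### 8.1 Appendix A

*Proof of Lemma 4.1.* Let $\psi(q)=(\min\{q_+,2\})^{4/3}$, which is globally Lipschitz. Let $q$ solve
$$q'=\nu-\xi+2g\psi(q),\qquad q(0)=0,$$
and put $\Phi(\nu,g)=q(1)$.

At any zero of $q$ we have $q'=\nu-\xi$, and the solution through $(\nu,0)$ is $-(\xi-\nu)^2/2$. Hence $q>0$ on $(0,\nu]$, and $q$ stays negative after any later zero. Moreover, any solution with $q(0)=q(1)=0$, of this equation or of (7), satisfies $q\le1$. Indeed, $q'\le1$ if $g\le0$, and $q'\ge-1$ if $g\ge0$. So (7) is solvable exactly when $\Phi(\nu,g)=0$.

The function $\Phi$ is continuous. By comparison for scalar equations, it is strictly increasing in $\nu$. It is also strictly increasing in $g$, because $\psi(q)>0$ on $(0,\nu]$. It changes sign in $g$, as two cases show.

**Case 1:** $g\to-\infty$. Then $q\le(2|g|)^{-3/4}$, and $q'\le\nu-\xi$ gives $q(1)\le q(\nu)-(1-\nu)^2/2<0$.

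**Case 2:** $g=2\nu^{-5/3}$. Then $\nu\xi/2$ is a subsolution, since
$$\nu/2\le\nu-\xi+2^{2/3}(\xi/\nu)^{1/3}\xi .$$
This inequality is clear for $\xi\le\nu/2$, and for $\xi\ge\nu/2$ its last term exceeds $\xi$. Thus $q(1)>0$.

Therefore $\Phi(\nu,\cdot)$ has a unique zero $G(\nu)<2\nu^{-5/3}$, which is continuous and strictly decreasing in $\nu$. The substitution $\xi\mapsto1-\xi$ in (7) gives $G(1-\nu)=-G(\nu)$.

Finally, $Q(x)=\nu^{-2}q(\nu x)$ solves $Q'=1-x+2\beta Q^{4/3}$ with $\beta=\nu^{5/3}G(\nu)$, and its first positive zero is $1/\nu$. By comparison, a later first zero requires a larger $\beta$. Hence $\beta$ increases as $\nu$ decreases. It is positive for $\nu<1/2$ and less than $2$, so it has a limit $\beta_0\in(0,2]$. ∎

### 8.2 Appendix B

*Proof of Lemma 5.1.* The map $W$ is measurable and locally bounded on $\Omega$. Filippov solutions thus exist and extend as long as they stay in a compact subset of $\Omega$ [13]. By (5), $W_i$ lies between $cf_i$ and $f_i/(C_0+s_i^{-4}+s_{i-1}^{-4})$. These bounds are continuous in $z$, so $\dot z_i$ also lies between them almost everywhere. In particular, $\varsigma_i:=\operatorname{sgn}f_i=\operatorname{sgn}\dot z_i$.

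We use a discrete form of the classical $L^1$ estimate for nonlinear diffusion. The functions $p_k(t)=p(s_k(t))$ and $f_i(z(t))$ are locally absolutely continuous. By (2), almost everywhere,
$$\frac d{dt}\|f\|_1=\sum_i\varsigma_i\dot f_i=-\|\dot z\|_1+\sum_k\dot p_k(\varsigma_{k+1}-\varsigma_k).$$
The difference $\varsigma_{k+1}-\varsigma_k$ is zero or has the sign of $\dot s_k$, and $p$ is nonincreasing. Every term of the last sum is therefore nonpositive, and $\frac d{dt}\|f\|_1\le-\|\dot z\|_1$.

Assumption 2 gives $f(z(0))=-z(0)$. Hence
$$\|f(z(t))\|_1+\int_0^t\|\dot z\|_1\le A,\qquad\text{and so}\qquad\|f\|_1+\|z\|_1\le2A .$$
Since $p_0=p_N=0$,
$$2\max_kp_k\le\sum_i|p_{i-1}-p_i|=\|f+z\|_1\le2A .$$
As $p(s)\ge s^{-3}/2$ for $s\le b/2$, we obtain $s_k\ge\underline s$, and the solution is global. Finally,
$$\frac d{dt}\|f\|_1\le-\|\dot z\|_1\le-\frac{\|f\|_1}{C_0+2\underline s^{-4}},$$
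and (3) gives the exponential bound. ∎

### 8.3 Appendix C

*Proof of Lemma 5.4.* Let $k=N-n(0)$, $\sigma=N^{-1/4}$ and $Y=(2+2\sqrt\rho)N^{3/4}$. If $k\ge1$, Theorem 5.1 gives $z_k\le Y$ on $[0,N^2]$. This settles the case $k=N$. Otherwise, for $i>k$ and $t\in[0,N^2]$, set
$$\zeta_i(t)=Y+(i-k)(r+\sigma)+L(N^2-t)/N .$$
Then $\zeta_i(0)>LN\ge z_i(0)$. At a first contact, the rear gap of the vehicle concerned is at least $\sigma$, if that gap exists. Hence, for large $N$,
$$B_i\ge Y-C_0L/N-\sigma^{-3}-\sigma^{-4}L/N>0 .$$
By Lemma 5.2 there is no contact, so $z_N(N^2)\le Y+n(0)(r+\sigma)$. ∎

*Proof of Lemma 5.5.* Let $q$ solve (7) with $\nu=\mu$ and $g=G(\mu)$. Define constant gaps $\sigma_k$ by
$$p(\sigma_k)=P_k:=rN^2q(1-k/N)+N^{3/4},\qquad1\le k<N .$$
They are at most $N^{-1/4}$ and at least a constant multiple of $N^{-2/3}$. Set
$$\zeta_i(t)=rN\ell(t/S_N)+N^{3/4}-\sum_{k=i}^{N-1}(r+\sigma_k).$$
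Then $\zeta_i>rN\ell-r(N-i)$. Since $z_i\le z_N-r(N-i)$, we have $z<\zeta$ at time $\tau_0S_N$. The common velocity is $v=g\,r^{-1/3}N^{-5/3}$. By Lemma 5.1, the conditions of Lemma 5.3 on gaps and speeds hold for large $N$.

It remains to check (9). Put $\xi=1-i/N$. We use $q\in C^1[0,1]$ and $\Theta_k=P_k^{4/3}(1-\sigma_k/b)^{-4/3}$ to obtain
$$
\begin{aligned}
\zeta_i&\ge rN(\mu+\theta-\xi),\\
P_i-P_{i-1}&=-rNq'(\xi)+o(N),\\
(\Theta_i+\Theta_{i-1})v&=2rNg\,q(\xi)^{4/3}+o(N).
\end{aligned}
$$
These also hold for $i=1$ and $i=N$, because $q(1)=q(0)=0$. Adding them and using (7) gives $\mathcal R_i\ge rN\theta+o(N)>0$. The error terms do not depend on $\ell$ or $I$. Lemma 5.3 now yields $z_N<\zeta_N$. ∎

### 8.4 Appendix D

*Proof of Lemma 5.6.* We proceed in three steps.

**Step 1: The equilibrium.** Let $s_k^*$ be the gaps of $z^*$ and $p_k^*=p(s_k^*)$. Summing the equations $f_i(z^*)=0$ as in (11) gives $\sum_iz_i^*=0$ and
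$$p_k^*=\frac1N\sum_{i\le k<j}(z_j^*-z_i^*)\ge\frac{rk(N-k)}2 .$$
Hence $s_k^*\le(p_k^*)^{-1/3}=O(N^{-1/3})$. It follows that
$$z_i^*=r(i-N/2)+o(N),\qquad p_k^*=(1+o(1))\,\frac{rk(N-k)}2 .\tag{12}$$
Put $\eta_i=(s_i^*)^{-4}+(s_{i-1}^*)^{-4}$ and $\lambda_N=N/\sum_i\eta_i$. Since $(s_k^*)^{-4}=(1+o(1))(p_k^*)^{4/3}$, a Riemann sum gives $\lambda_N=(\kappa+o(1))/S_N$. Also, $\lambda_N\eta_i=O(1)$.

**Step 2: A family of shifted profiles.** Define
$$\pi_k=\sum_{i\le k}(\lambda_N\eta_i-1),\qquad\hat k=\min\{k,N-k\}.$$
Then $\pi_0=\pi_N=0$, so $|\pi_k|=O(\hat k)$, while $p_k^*\ge rN\hat k/4$. Let $\vartheta\in\{\theta,-\theta\}$. For $|m|\le\delta N$, define $\zeta(m)\in\Omega$ by $\zeta_1=z_1^*+m$ and by gaps $\sigma_k$ with
$$p(\sigma_k)=P_k:=p_k^*+(1-\vartheta)m\pi_k=p_k^*\big(1+O(\delta)\big).$$
Here and below, the constant in $O(\delta)$ is independent of $\theta$, $\delta$ and $N$. For small $\delta$, the $\sigma_k$ lie between constant multiples of $N^{-2/3}$ and $N^{-1/3}$, and
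$$\Theta_i+\Theta_{i-1}=\eta_i\big(1+O(\delta)+o(1)\big).$$
For $\sigma<b$ we have $|p'(\sigma)|=\sigma^{-4}(3-2\sigma/b)\ge p(\sigma)^{4/3}$. Hence
$$|d\sigma_k/dm|=O\big(\hat k\,(N\hat k)^{-4/3}\big)=O(N^{-4/3}).$$
Summing over $k$ and using $\zeta(0)=z^*$ gives
$$d\zeta_i/dm=1+o(1),\qquad\zeta_i(m)-z_i^*=m(1+o(1)),\tag{13}$$
uniformly in $m$.

**Step 3: Comparison.** Let $m(t)=\operatorname{sgn}(\vartheta)\,\delta N e^{-(1-\vartheta)\lambda_N(t-t_1)}$, and consider $\zeta(m(t))$. By (13),
$$\dot\zeta_i=-(1-\vartheta)\lambda_Nm\,(1+o(1))=O(N^{-5/3}).$$
Together with Lemma 5.1, this verifies the conditions of Lemma 5.3 on gaps and speeds. Subtracting $z_i^*+p_i^*-p_{i-1}^*=0$ from the expression in (9), we get
$$
\begin{aligned}
\mathcal R_i&=m\big[1+(1-\vartheta)(\lambda_N\eta_i-1)-(1-\vartheta)\lambda_N\eta_i+O(\delta)+o(1)\big]\\
&=m\big[\vartheta+O(\delta)+o(1)\big].
\end{aligned}
$$
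This is positive for $\delta$ small relative to $\theta$ and $N$ large, because $m$ and $\vartheta$ have the same sign.

Take $\vartheta=\theta$ in (i) and $\vartheta=-\theta$ in (ii). By (13), each hypothesis implies $z(t_1)<\zeta(m(t_1))$. Lemma 5.3 then gives $z(t)<\zeta(m(t))$ for all $t\ge t_1$, and (13) yields the stated bounds. ∎
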